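\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\vol}{vol}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]

\title{Uniform Concentration for Distributional Screening\\ by a Comparison of Two Cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the uniform concentration theorem for Kolmogorov--Smirnov cluster separations of Jha, Muralimohan, Athauda Arachchi, and Bhattacharjee, and of the support recovery bounds that follow from it. The constants are unchanged and the distributions are arbitrary. The original proof quotes the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant, which contains all of the difficulty. Here the required bound is proved directly, by comparing the volumes that at most \(n\) disjoint sets occupy in the cubes \([0,1]^n\) and \([-\lambda,1]^n\). The value of \(\lambda\) is explicit, and it is verified by Jensen's inequality for \(1/x\) and the bound \(q(1-q)\leq1/4\). The argument needs no martingale theory, saddle point, or exact distribution formula, and it quotes no concentration inequality.
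\end{abstract}

\section{Introduction}
\label{sec:introduction}

When high-dimensional observations come divided into clusters, a natural way to reduce dimension is to keep the coordinates whose distributions vary from one cluster to another. The Kolmogorov filter of \citet{maizou2013} does this for two groups by comparing empirical distribution functions. \citet{jha2026} study the version for \(r\) clusters, which scores each of \(p\) coordinates by its largest pairwise Kolmogorov--Smirnov distance. Their main result, Theorem~3.1, says that all \(p\) scores lie within \(u\) of their population values except with probability at most \(2rp\exp(-n_{\min}u^2/2)\), where \(n_{\min}\) is the smallest cluster size. Their guarantees for support recovery, Bayes risk after screening, and estimated labels rest on the same estimate.

That theorem is obtained by a triangle inequality and a union bound from the inequality of \citet{dkw1956} in its sharp form,
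\begin{equation}
\label{eq:dkw}
  \Pp\bigl(\norm{\wh F-F}_\infty>\varepsilon\bigr)\leq2\exp(-2n\varepsilon^2),
  \qquad \varepsilon>0,
\end{equation}
where \(\wh F\) is the empirical distribution function of \(n\) independent draws from \(F\). The reduction is routine; see also \citet{underwood2024}. The length of a complete proof is therefore determined by \eqref{eq:dkw}. \citet{massart1990} established this inequality by a long analysis starting from the exact one-sided distribution of \citet{smirnov1944} and \citet{birnbaumtingey1951}. \citet{reeve2024} found a much shorter proof, which applies Doob's inequality to a one-parameter family of reverse martingales and selects the parameter by a saddle-point argument. \citet{leboudec2026} has announced a less technical proof than Reeve's.

The proof given here starts from Reeve's approach and shortens both of its halves. The probabilistic half becomes the observation that disjoint subsets of a cube have total volume at most that of the cube. The analytic half, which is the technical part of Reeve's proof, becomes a formula for the parameter and two one-line estimates of a single integral. This second step is the main contribution. The theorems themselves are not new.

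Section~\ref{sec:method} fixes the notation. Section~\ref{sec:theory} states the theorems and the two propositions behind them, and Section~\ref{sec:discussion} compares the argument with earlier ones. Appendix~\ref{app:proofs} contains the complete proofs.

\section{Sampling framework and screening statistic}
\label{sec:method}

There are \(r\geq2\) clusters. Cluster \(g\) contributes \(n_g\geq1\) vectors \(\bm X_{gi}=(X_{gi1},\ldots,X_{gip})\in\R^p\), and \(n_{\min}=\min_g n_g\).

\begin{assumption}[Sampling within clusters]
\label{ass:sampling}
Within each cluster \(g\), the observations \(\bm X_{g1},\ldots,\bm X_{gn_g}\) are independent and share a common law.
\end{assumption}

The laws may have atoms, and the coordinates may be dependent. \citet{jha2026} also assume independence between clusters, but neither their concentration argument nor the present one uses it.

Write \(F_{gj}\) for the distribution function of \(X_{g1j}\), and let \(\wh F_{gj}(x)=n_g^{-1}\sum_{i=1}^{n_g}\1\{X_{gij}\leq x\}\). With \(\norm{\cdot}_\infty\) the supremum norm on \(\R\), the population and empirical separations of coordinate \(j\) are
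\begin{equation}
\label{eq:separations}
  \Delta_j=\max_{g<h}\norm{F_{gj}-F_{hj}}_\infty,
  \qquad
  \wh\Delta_j=\max_{g<h}\norm{\wh F_{gj}-\wh F_{hj}}_\infty.
\end{equation}
The screen estimates \(\cS=\{j:\Delta_j>0\}\) by \(\wh\cS_\tau=\{j:\wh\Delta_j>\tau\}\). Put \(s=\abs{\cS}\), \(p_0=p-s\), and, when \(s\geq1\), \(\Delta_{\min}=\min_{j\in\cS}\Delta_j\).

\section{Theoretical properties}
\label{sec:theory}

\subsection{Concentration and recovery of the support}

The following are Theorems~3.1 and~3.2 of \citet{jha2026}.

\begin{theorem}[Uniform concentration]
\label{thm:uniform}
If Assumption~\ref{ass:sampling} holds and \(u>0\), then
\begin{equation}
\label{eq:uniform}
  \Pp\Bigl(\max_{1\leq j\leq p}\abs{\wh\Delta_j-\Delta_j}>u\Bigr)
  \leq2rp\exp\Bigl(-\frac{n_{\min}u^2}{2}\Bigr).
\end{equation}
In particular, for \(0<\eta<1\), the maximum is at most
\[
  u_n(\eta)=\Bigl\{\frac{2}{n_{\min}}\log\frac{2rp}{\eta}\Bigr\}^{1/2}
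\]
with probability at least \(1-\eta\).
\end{theorem}

\begin{theorem}[Screening errors]
\label{thm:errors}
If Assumption~\ref{ass:sampling} holds, \(s\geq1\), and \(0<\tau<\Delta_{\min}\), then
\begin{equation}
\label{eq:errors}
  \Pp(\wh\cS_\tau\not\subseteq\cS)\leq2rp_0\,e^{-n_{\min}\tau^2/2},
  \qquad
  \Pp(\cS\not\subseteq\wh\cS_\tau)\leq2rs\,e^{-n_{\min}(\Delta_{\min}-\tau)^2/2},
\end{equation}
and \(\Pp(\wh\cS_\tau\neq\cS)\) is at most the sum of these two bounds. That sum is at most \(\eta\) when \(\tau=u_n(\eta)\) and \(\Delta_{\min}>2u_n(\eta)\).
\end{theorem}

\subsection{The comparison of two cubes}

Both theorems come from the next two propositions, the first of which involves no probability.

\begin{proposition}[An explicit enlargement]
\label{prop:lambda}
Given \(\varepsilon>0\), define
\begin{equation}
\label{eq:parameters}
  \theta=4\varepsilon,\qquad
  m=\frac1\theta\int_0^\theta e^{-v}\,dv,\qquad
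  a=\frac{m\varepsilon}{1-m},\qquad
  \lambda=a(e^\theta-1).
\end{equation}
Then \(\lambda>0\), and
\begin{equation}
\label{eq:scalar}
  \Bigl(1+\frac{\lambda}{t}\Bigr)^{t+\varepsilon}
  \geq(1+\lambda)\,e^{2\varepsilon^2}
  \qquad\text{for every }t>0.
\end{equation}
\end{proposition}

The parameters are dictated by the proof. The value of \(a\) makes the denominator produced by Jensen's inequality a multiple of \(t+\varepsilon\), so that \(t\) cancels. The exponent that remains is \(\varepsilon\theta-\theta^2/8\), which is largest at \(\theta=4\varepsilon\).

\begin{proposition}[Boundary crossing by uniform order statistics]
\label{prop:crossing}
Let \(U_{(1)}\leq\cdots\leq U_{(n)}\) be the order statistics of \(n\geq1\) independent uniform variables on \((0,1)\). For every \(\varepsilon>0\),
\begin{equation}
\label{eq:crossing}
  \Pp\Bigl(U_{(k)}\leq\frac kn-\varepsilon\ \text{ for some }k\Bigr)
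  \leq\exp(-2n\varepsilon^2).
\end{equation}
\end{proposition}

To see how the propositions fit together, split the event in \eqref{eq:crossing} according to the last index \(k\) at which the inequality holds, and put \(t=k/n-\varepsilon\). On that piece, the \(k\) smallest coordinates are free to lie anywhere below \(t\). Enlarging \([0,1]^n\) to \([-\lambda,1]^n\) thus multiplies the volume of the piece by \((1+\lambda/t)^{n(t+\varepsilon)}\), and the volume of the cube by \((1+\lambda)^n\). By \eqref{eq:scalar}, each piece's share of the cube grows by a factor of at least \(e^{2n\varepsilon^2}\). The new shares still add up to at most one.

\section{Discussion and conclusion}
\label{sec:discussion}

Several ingredients are borrowed. Splitting a crossing event at an extreme crossing is the classical route to the exact distribution of \citet{smirnov1944} and \citet{birnbaumtingey1951}, although here the pieces never have to be evaluated. The growth factor \((1+\lambda)^{-n}(1+\lambda/t)^k\) is the value of the martingale of \citet{reeve2024} at the crossing, and the volume comparison is a geometric form of his maximal inequality. The idea that one \(\lambda\) can serve all crossing locations is also his. The estimate \eqref{eq:upper} below is the Bernoulli case of the lemma of \citet{hoeffding1963}, with its usual proof. The final passage from one sample to all clusters and coordinates is that of \citet{jha2026}.

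The saving lies in the steps that disappear. Reeve verifies a reverse martingale property, applies Doob's inequality on finite grids, and passes to the limit. The volume formula \eqref{eq:volume} replaces these steps. He then obtains \(\lambda\) from a saddle point (his Lemma~3), using a concavity computation, two applications of a topological implicit function theorem, and the intermediate value theorem. The saddle value is identified with an inverse Kullback--Leibler divergence, the endpoints are treated separately, and a Pinsker-type inequality gives the exponent. The two displays \eqref{eq:lower} and \eqref{eq:upper} replace all of this.

The comparison has two limits. Reeve's longer argument also yields bounds on subintervals and a refined exponent, which the screening theorems do not require and which are not claimed here. In addition, we know the preprint of \citet{leboudec2026} only from part of its abstract. We therefore cannot compare with it step by step, or exclude some overlap.

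The argument proves \eqref{eq:dkw} along the way, together with each one-sided bound \(\exp(-2n\varepsilon^2)\), for all \(n\) and all \(\varepsilon>0\). It can thus be used wherever else the sharp inequality is quoted.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proofs for the comparison of two cubes}

\textbf{Proof of Proposition \ref{prop:lambda}.}
Since \(0<m<1\), both \(a\) and \(\lambda\) are positive, and \(a=m(a+\varepsilon)\). For \(t>0\) and \(v\geq0\), put
\[
  q_t(v)=\frac{d}{dv}\log\{t+a(e^v-1)\}=\frac{a}{a+(t-a)e^{-v}}.
\]
The last denominator is positive, being a convex combination of \(a\) and \(t\). Its average over \(v\in[0,\theta]\) is \(a+(t-a)m=m(t+\varepsilon)\). Jensen's inequality for \(x\mapsto1/x\) therefore gives
\begin{equation}
\label{eq:lower}
  \log\Bigl(1+\frac\lambda t\Bigr)
  =\int_0^\theta q_t(v)\,dv
  \geq\frac{a\theta}{m(t+\varepsilon)}
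  =\frac{(a+\varepsilon)\theta}{t+\varepsilon}.
\end{equation}
On the other hand, \(q_1(0)=a\) and \(q_1'=q_1(1-q_1)\leq1/4\), so
\begin{equation}
\label{eq:upper}
  \log(1+\lambda)
  =\int_0^\theta q_1(v)\,dv
  \leq\int_0^\theta\Bigl(a+\frac v4\Bigr)dv
  =a\theta+\frac{\theta^2}{8}.
\end{equation}
Hence \((t+\varepsilon)\log(1+\lambda/t)-\log(1+\lambda)\geq\varepsilon\theta-\theta^2/8=2\varepsilon^2\). \(\square\)

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:crossing}.}
Put \(t_k=k/n-\varepsilon\) for \(1\leq k\leq n\). For each \(k\) with \(t_k>0\), let
\[
  A_k=\{x\in\R^n:\ x_{(k)}\leq t_k,\ \text{and }x_{(l)}>t_l\text{ for all }l>k\}.
\]
These sets are disjoint. Since the \(U_i\) are positive, the event in \eqref{eq:crossing} occurs exactly when \((U_1,\ldots,U_n)\) lies in one of them.

Because \(t_1<\cdots<t_n\), a point belongs to \(A_k\) if and only if exactly \(k\) of its coordinates are at most \(t_k\) and the others, in increasing order, exceed \(t_{k+1},\ldots,t_n\) respectively. Once the positions of the \(k\) small coordinates are chosen, this describes a product set. Thus, for every \(b\geq0\),
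\begin{equation}
\label{eq:volume}
  \vol\bigl(A_k\cap[-b,1]^n\bigr)=c_k(t_k+b)^k,
\end{equation}
where \(c_k=\binom nk\vol\{y\in(t_k,1]^{n-k}:y_{(i)}>t_{k+i}\text{ for all }i\}\) does not depend on \(b\), and \(c_n=1\).

Take \(\lambda\) from Proposition~\ref{prop:lambda}. Since \(n(t_k+\varepsilon)=k\), the \(n\)th power of \eqref{eq:scalar} at \(t=t_k\) reads \((t_k+\lambda)^k\geq t_k^k(1+\lambda)^ne^{2n\varepsilon^2}\). Using \eqref{eq:volume} first with \(b=0\) and then with \(b=\lambda\), the probability in \eqref{eq:crossing} equals
\[
  \sum_{k:\,t_k>0}c_kt_k^k
  \leq e^{-2n\varepsilon^2}\sum_{k:\,t_k>0}\frac{c_k(t_k+\lambda)^k}{(1+\lambda)^n}
  =e^{-2n\varepsilon^2}\sum_{k:\,t_k>0}\frac{\vol(A_k\cap[-\lambda,1]^n)}{\vol([-\lambda,1]^n)}
  \leq e^{-2n\varepsilon^2}.
  \quad\square
\]

\subsection{Proofs for concentration and support recovery}

\textbf{Proof of Theorem \ref{thm:uniform}.}
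Consider first one sample of size \(n\) from an arbitrary distribution function \(F\). We may realize it as \(\inf\{x:F(x)\geq U_i\}\), \(1\leq i\leq n\), with the \(U_i\) independent and uniform on \((0,1)\). Then \(n\wh F(x)=\#\{i:U_i\leq F(x)\}\) for every \(x\).

If \(\wh F(x)-F(x)>\varepsilon\) for some \(x\), then \(k=n\wh F(x)\geq1\) of the \(U_i\) are at most \(F(x)<k/n-\varepsilon\). If \(F(x)-\wh F(x)>\varepsilon\) for some \(x\), then \(k=n\{1-\wh F(x)\}\geq1\) of the uniform variables \(1-U_i\) are less than \(1-F(x)<k/n-\varepsilon\). By Proposition~\ref{prop:crossing}, each of these two events has probability at most \(e^{-2n\varepsilon^2}\). This proves \eqref{eq:dkw}. Applying it at \(\varepsilon'<\varepsilon\) and letting \(\varepsilon'\uparrow\varepsilon\) gives the same bound for the event \(\norm{\wh F-F}_\infty\geq\varepsilon\).

Now the triangle inequality in \eqref{eq:separations} yields \(\abs{\wh\Delta_j-\Delta_j}\leq2\max_g\norm{\wh F_{gj}-F_{gj}}_\infty\). Hence, for any \(J\subseteq\{1,\ldots,p\}\) and \(u>0\),
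\begin{align}
  \Pp\bigl(\abs{\wh\Delta_j-\Delta_j}\geq u\text{ for some }j\in J\bigr)
  &\leq\sum_{j\in J}\sum_{g=1}^r\Pp\bigl(\norm{\wh F_{gj}-F_{gj}}_\infty\geq u/2\bigr)
  \nonumber\\
  &\leq2r\abs{J}\exp(-n_{\min}u^2/2).
\label{eq:subset}
\end{align}
The choice \(J=\{1,\ldots,p\}\) gives \eqref{eq:uniform}, whose right side equals \(\eta\) at \(u=u_n(\eta)\). \(\square\)

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:errors}.}
A selected coordinate \(j\notin\cS\) has \(\wh\Delta_j-\Delta_j>\tau\), and an omitted coordinate \(j\in\cS\) has \(\Delta_j-\wh\Delta_j\geq\Delta_{\min}-\tau\). Applying \eqref{eq:subset} with \((J,u)=(\cS^c,\tau)\) and with \((J,u)=(\cS,\Delta_{\min}-\tau)\) gives \eqref{eq:errors}. If \(\wh\cS_\tau\neq\cS\), one of these two errors has occurred, so the sum of the bounds controls that event. Finally, when \(\tau=u_n(\eta)\) and \(\Delta_{\min}-\tau>\tau\), the sum is at most \(2rp\exp(-n_{\min}\tau^2/2)=\eta\). \(\square\)

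\end{document}
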